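# Degree Bounds and Uniform Convergence for Parametric Sum of Squares Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider polynomial optimization problems that depend on a parameter from a compact semi-algebraic set and have nonempty, uniformly bounded feasible sets. We prove that Schmüdgen's relaxation reaches accuracy $\varepsilon$ in degree $O(\varepsilon^{-1/2}\log(2/(\varepsilon\rho)))$. Here $\rho$ is the distance, capped at $1$, to the parameters at which the optimal value is lower by more than $\varepsilon/2$. For Putinar's relaxation with a ball constraint, the logarithm is squared. The constants do not depend on the parameter, and one example attains both bounds jointly in $\varepsilon$ and $\rho$.

If all problems are strictly feasible, the relaxations converge uniformly if and only if the optimal value function is continuous. The uniform error in degree $k$ is then $O(\log^2k/k^2)$, respectively $O(\log^4k/k^2)$. This corrects and sharpens a result of Renner (2012). For every family, these uniform rates can be enforced by adding boundedly many constraints with one auxiliary variable. For strictly feasible families we determine when this variable is needed.

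**Keywords:** parametric optimization, Positivstellensatz, uniform convergence, convergence rate

## 1 Introduction

The relaxations of Lasserre (2001) and Parrilo (2000) bound a polynomial optimization problem from below by semi-definite programs. They converge by the Positivstellensätze of Schmüdgen (1991) and Putinar (1993). We study them for the parametric problem
$$f^*(p)=\min_x f(x,p)\quad\text{s.t.}\quad g_i(x,p)\ge0,\quad i=1,\dots,m,$$
where $p$ ranges over a compact semi-algebraic set $P$. The relaxation of degree $k$ is
$$f_k^*(p)=\sup\{\lambda\mid f(X,p)-\lambda\in M(p)_k\},$$
where $M(p)_k$ is the truncated preordering or quadratic module generated by the $g_i(X,p)$. The question is how large $k$ has to be as $p$ varies.

For a single problem the worst case is known. Schweighofer (2004) proved a polynomial rate for the preordering. Blomenhofer et al. (2026) announced, with formal proofs, the optimal rates $\log^2k/k^2$ for the preordering and $\log^4k/k^2$ for the quadratic module. Zhao and Gan (2026) also prove the second rate, uniformly over normalized objectives of bounded degree. The constants in these results depend on the constraints in an unspecified way.

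For parametric problems, Lasserre (2010) obtained polynomial lower approximations of $f^*$ that converge in $L_1$. Renner (2012) states that Schmüdgen's relaxations always converge uniformly on $P$, at the rate $O(1/k)$. This is not true in that generality, as proposition 4 shows. The proof there uses a bound for Pólya's exponent that changes when the form is scaled, although the exponent does not. Henrion et al. (2024) found a univariate family whose order of finite convergence grows like $\log(1/p)$ as $p\to0$.

We give a degree bound for every family, with optimal joint dependence on the accuracy and the parameter. For strictly feasible families we prove a converse, which yields an exact criterion for uniform convergence. Lastly we show how additional constraints restore uniform convergence when it fails.

Our upper bound follows the route of Zhao and Gan (2026): a Krivine–Stengle identity, removal of products by rational approximation as in Newman (1964), and amplification by a Chebyshev polynomial. We have to make each step uniform in the constraints. The lower bounds extrapolate the multipliers from the feasible set, an idea of Stengle (1996) that Henrion et al. (2024) also use.

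## 2 Main result

Our notation is as follows.

- $\Sigma$ is the set of sums of squares in $\mathbb R[X]=\mathbb R[X_1,\dots,X_n]$.
- $\|h\|$ is the sum of the absolute values of the coefficients of $h$. This norm is submultiplicative.
- For $I\subseteq\{1,\dots,m\}$ we put $g^I=\prod_{i\in I}g_i$.
- $T(g)_k$ is the set of sums $\sum_I\sigma_Ig^I$ with $\sigma_I\in\Sigma$ and $\deg(\sigma_Ig^I)\le k$. In $Q(g)_k$ only the sets with $|I|\le1$ are allowed.
- $M$ stands for $T$ or $Q$, and $M(p)_k=M(g(X,p))_k$. We set $\nu=1$ if $M=T$ and $\nu=2$ if $M=Q$.
- $K(p)=\{x\in\mathbb R^n\mid g_1(x,p)\ge0,\dots,g_m(x,p)\ge0\}$.
- $C$ and $c$ are positive constants that may change from line to line. They never depend on $p$, $k$, $\varepsilon$ or $\delta$.

Assumption (A) below is in force throughout. Assumption (S) is used only where we say so.

**(A)** The set $P\subset\mathbb R^s$ is compact and semi-algebraic, and $f,g_1,\dots,g_m$ are polynomials in $(X,p)$. The sets $K(p)$, $p\in P$, are nonempty and lie in a common ball. If $M=Q$, one of the $g_i$ is $r-|X|^2$ with a constant $r>0$.

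**(S)** For every $p\in P$ there is an $x$ with $g_i(x,p)>0$ for all $i$.

Under (A) the function $f^*$ is bounded, semi-algebraic and lower semicontinuous. Let $N(p,\varepsilon)$ be the least $k$ with $f(X,p)-f^*(p)+\varepsilon\in M(p)_k$. The result we extend is the following.

**Theorem 1.** *(Blomenhofer et al., 2026, Th. 2.2, 2.4, 2.6, 2.8; for $Q$ also Zhao and Gan, 2026, Th. 1.1)* If $P$ is a single point, then $N(p,\varepsilon)=O(\varepsilon^{-1/2}\log^\nu(1/\varepsilon))$ as $\varepsilon\to0$. For both cones some instance attains this order.

In the parametric case the degree depends on how far one can move from $p$ before the optimal value drops. Our main theorem contains the upper bound of theorem 1, and its proof does not use that theorem.

**Theorem 2.** There is a constant $C>1$, depending only on $f$, $g$ and $P$, with the following properties.

(a) Let $p\in P$, $\varepsilon,\delta\in(0,1]$ and $\lambda\in\mathbb R$. Suppose that $f^*(p')\ge\lambda$ for all $p'\in P$ with $|p'-p|<\delta$. Then
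$$f(X,p)-\lambda+\varepsilon\in M(p)_k\quad\text{for}\quad k=\frac{C}{\sqrt\varepsilon}\,\log^\nu\frac{2}{\varepsilon\delta}.$$

(b) If (S) holds, then for all $p,p'\in P$ and $k\in\mathbb N$,
$$f_k^*(p)\le f^*(p')+C^{k+1}|p-p'|.$$

To compare the two parts, put
$$\rho(p,\varepsilon)=\max\{\delta\in(0,1]\mid f^*(p')\ge f^*(p)-\varepsilon\ \text{ for all }p'\in P\text{ with }|p'-p|<\delta\}.$$
This is well defined by lower semicontinuity.

**Corollary 3.** For all $p\in P$ and $\varepsilon\in(0,1]$,
$$N(p,\varepsilon)\le\frac{C}{\sqrt\varepsilon}\log^\nu\frac{2}{\varepsilon\,\rho(p,\varepsilon/2)}.$$
If (S) holds, then also
$$N(p,\varepsilon)\ge c\log\frac{\varepsilon}{\rho(p,2\varepsilon)}-1 .$$

*Proof.* For the first bound use theorem 2(a) with $\lambda=f^*(p)-\varepsilon/2$ and accuracy $\varepsilon/2$. The second is trivial if $\rho(p,2\varepsilon)=1$. Otherwise, for every $\delta>\rho(p,2\varepsilon)$ there is a $p'$ with $|p'-p|<\delta$ and $f^*(p')<f^*(p)-2\varepsilon$. Theorem 2(b) then gives $\varepsilon\le C^{N(p,\varepsilon)+1}\delta$. $\square$

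So for Schmüdgen's relaxation at fixed accuracy, the degree is of order $\log(1/\rho)$ in every strictly feasible family, up to changing the accuracy by a factor $2$. The next example shows that the upper bound is sharp for both cones, in both variables at once. For $p=1$ it is example 2.3 of Blomenhofer et al. (2026).

**Proposition 4.** Let $n=3$, $P=[0,1]$, $f=X_3$ and
$$g=\big(X_1,\ X_2,\ X_3(X_1X_2+pX_3^4),\ 1-|X|^2\big).$$
Then (A) and (S) hold, $f^*(0)=-1$, and $f^*(p)=0$ for $p>0$. There is an $\varepsilon_0>0$ such that for all $p\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$,
$$\frac{c}{\sqrt\varepsilon}\log^\nu\frac1{p\varepsilon}\le N(p,\varepsilon)\le\frac{C}{\sqrt\varepsilon}\log^\nu\frac1{p\varepsilon}.$$

After a dilation, this family satisfies the hypotheses of theorems 2 and 5 in Renner (2012) and contradicts their conclusions. The correct statement involves the largest jump of the value function,
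$$\Delta=\sup_{p\in P}\Big(\limsup_{p'\to p}f^*(p')-f^*(p)\Big),$$
where $p'=p$ is allowed. Note that $\Delta=0$ exactly if $f^*$ is continuous.

**Theorem 5.** For all sufficiently large $k$,
$$\sup_{p\in P}\big(f^*(p)-f_k^*(p)\big)\le\Delta+C\,\frac{\log^{2\nu}k}{k^2}.$$
If (S) holds, the left side is at least $\Delta$ for every $k$. Hence under (S) the relaxations converge uniformly if and only if $f^*$ is continuous, and then the uniform error is $O(\log^{2\nu}k/k^2)$.

*Proof.* Let $\omega(\delta)$ be the supremum of $f^*(p)-f^*(p')$ over $|p-p'|<\delta$. By compactness and lower semicontinuity, $\omega(\delta)$ decreases to $\Delta$ as $\delta\to0$. Since $\omega$ is semi-algebraic, $\omega(\delta)\le\Delta+C\delta^a$ for some $a>0$. Take $\delta=c\varepsilon^{1/a}$, so that $\omega(\delta)\le\Delta+\varepsilon/2$. Theorem 2(a) gives, for all $p\in P$ and $\varepsilon\in(0,1]$,
$$f(X,p)-f^*(p)+\Delta+\varepsilon\in M(p)_k,\qquad k=C\varepsilon^{-1/2}\log^\nu(2/\varepsilon).\tag{1}$$
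The upper bound follows by taking for $\varepsilon$ a large multiple of $\log^{2\nu}k/k^2$.

Under (S), theorem 2(b) gives
$$f^*(p')-f_k^*(p')\ge f^*(p')-f^*(p)-C^{k+1}|p-p'|.$$
Now let $p'\to p$ and take the supremum over $p$. $\square$

For continuous $f^*$, the rate could also be derived from theorem 1, by treating $p$ and $f^*(p)$ as variables on the compact graph of $f^*$. That argument fails at a discontinuity.

The converse needs some hypothesis such as (S). For $f=X$, $g=(-pX^2,1-X^2)$ and $P=[0,1]$, the value jumps at $p=0$. But the cones are the same for all $p>0$, so the convergence is uniform.

Discontinuities do not affect the rate in the mean. Let $Z$ be the closure of the set of discontinuities of $f^*$. Put $d(p)=\min\{1,\operatorname{dist}(p,Z)\}$, with $d=1$ if $Z$ is empty.

**Corollary 6.** There is a $k_1$ such that for all $k\ge k_1$ and $p\in P\setminus Z$,
$$f^*(p)-f_k^*(p)\le C\,\frac{\log^{2\nu}(k/d(p))}{k^2}.$$
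In particular $\|f^*-f_k^*\|_{L_q(P)}=O(\log^{2\nu}k/k^2)$ for Lebesgue measure and every $1\le q<\infty$.

*Proof.* Consider pairs $(p,v),(p',v')$ in the closure of the graph of $f^*$. The function $|v-v'|\,d(p)$ vanishes whenever $p=p'$. By Łojasiewicz's inequality, $(|v-v'|\,d(p))^L\le C|p-p'|$ for some $L$. Hence $\rho(p,\varepsilon)\ge c(\varepsilon d(p))^L$.

Apply corollary 3 with $\varepsilon$ a large multiple of $\log^{2\nu}(k/d(p))/k^2$. If this number exceeds $1$, use instead that $f_k^*\ge-C$ for $k\ge k_1$, which follows from (3) below.

Finally $\dim Z<s$, so some nonzero polynomial $h$ vanishes on $Z$. Then $d\ge c|h|$ on $P$, and all powers of $\log|h|$ are locally integrable. $\square$

We now let the objective vary. Call a collection of constraint systems *uniform* if for every degree $e$ there is a $C$ with the following property. Whenever $F\in\mathbb R[X]$ has $\deg F\le e$ and $\|F\|\le1$, and $F\ge\varepsilon>0$ on the solution set of one of the systems, then $F$ lies in the cone of that system in degree $C\varepsilon^{-1/2}\log^\nu(2/\varepsilon)$. Call the collection *weakly uniform* if this holds with some degree bound depending only on $e$ and $\varepsilon$.

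**Corollary 7.**

(a) If $p\mapsto K(p)$ is continuous in the Hausdorff metric, then the systems $g(X,p)$ are uniform. Conversely, if (S) holds and they are weakly uniform, then $p\mapsto K(p)$ is continuous.

(b) Let $M=T$ and fix $n,m,D$. The collection of all systems of $m$ concave polynomials of degree at most $D$, whose solution set is nonempty and lies in the unit ball, is uniform.

*Proof.* (a) Adjoin the coefficients of $F$ to the parameters. The value function is then continuous, and (1) applies with $\Delta=0$.

The map $K$ is always upper semicontinuous. So if it is not continuous, there are $x_0\in K(p_0)$ and $p_j\to p_0$ with $\operatorname{dist}(x_0,K(p_j))\ge r>0$. Under weak uniformity, $F=|X-x_0|^2-r^2/2$ lies in all $M(p_j)_k$ for one $k$. Theorem 2(b) then gives $0\le F(x_0)$, which is false.

(b) Replace each $g_i$ by $g_i+\theta$ with $\theta>0$. This does not enlarge $T(g)_k$. For small $\theta$ the new solution set is a convex body in the ball of radius $2$, on which $F\ge\varepsilon/2$. By John (1948), we can choose affine coordinates in which this body lies between the balls of radii $1$ and $n$ about the origin. In these coordinates $|F|\le2^e$ on the unit ball, so $\|F\|\le C$. Scale the constraints to norm $1$.

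Let $P$ be the semi-algebraic set of all concave systems normalized in this way. A nonzero concave polynomial that is nonnegative on the unit ball is positive at $0$. So for a system in the closure of $P$, every solution is a limit of strict solutions. It follows that $P$ is compact and that $K$ is continuous on $P$. Now apply (a). $\square$

When the given systems are not uniform, one may try to add constraints. The next theorem says when this succeeds. The coefficients of the added constraints need not be polynomial in $p$.

**Theorem 8.**

(a) One can add to each system $g(X,p)$ a bounded number of constraints of bounded degree, in $X$ and one new variable $U$, such that the solution set projects onto $K(p)$ and the new systems are uniform for both cones. The objectives are still taken in $\mathbb R[X]$.

(b) Suppose that, for some $m'$ and $D$, every Hausdorff limit of sets $K(p)$ is defined by $m'$ polynomial inequalities of degree at most $D$. Then (a) can be achieved without the new variable.

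(c) Suppose that (S) holds and the hypothesis of (b) fails. Then no descriptions of the sets $K(p)$ by a bounded number of inequalities of bounded degree in $\mathbb R[X]$ are weakly uniform.

**Example 9.** Case (c) occurs for $n=3$. Let $P=[0,1/4]$ and take the constraints $1-x^2-y^2-z^2\ge0$,
$$(p^2-z^2)(1-2z)\ge0,\qquad \big((p+z)x+(p-z)y\big)(1-2z)\ge0.$$
The point $(-1/4,1/4,3/4)$ is always strictly feasible. Any limit of $K(p)$ as $p\downarrow0$ meets the plane $z=0$ in the unit disc minus the open quadrant $x,y<0$.

This is a classical set that is not basic closed. Indeed, if a nonzero polynomial is nonnegative on it, then its lowest form is nonnegative on three quadrants, hence of even degree, hence nonnegative everywhere. Finitely many such polynomials are therefore all positive near $0$ on a generic ray in the missing quadrant.

## 3 Proof of main theorem

### 3.1 Preliminaries

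We need three standard facts from real algebraic geometry.

**Theorem 10.** *(Bochnak et al., 1998, Th. 2.7.2, Cor. 4.4.3, Cor. 2.6.7)*

(i) A closed semi-algebraic set is a finite union of basic closed sets $\{h_1\ge0,\dots,h_l\ge0\}$.

(ii) If a polynomial $u$ vanishes on such a basic closed set, then $-u^{2L}$ lies in the preordering generated by the $h_i$, for some $L$.

(iii) (Łojasiewicz's inequality) If $u,v$ are continuous semi-algebraic functions on a compact semi-algebraic set and $v^{-1}(0)\subseteq u^{-1}(0)$, then $|u|^L\le C|v|$ for some $L$ and $C$.

We also use semi-algebraic choice, and the fact that a semi-algebraic map is continuous outside a closed semi-algebraic subset of smaller dimension (van den Dries, 1998). The next result is needed only for theorem 8.

**Theorem 11.** *(Lion and Speissegger, 2004, main theorem, semi-algebraic case)* Let $A\subset\mathbb R^s\times\mathbb R^n$ be bounded and semi-algebraic with closed fibres. There is a compact semi-algebraic set $B\subset\mathbb R^{s'}\times\mathbb R^n$, with projection $B'\subset\mathbb R^{s'}$, such that every nonempty fibre of $A$ is a fibre of $B$, and $b\mapsto B_b$ is continuous on $B'$ in the Hausdorff metric.

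*Bernstein's inequality* says that a univariate polynomial $q$ of degree at most $k$ satisfies, for all $\zeta\in\mathbb C$,
$$|q(\zeta)|\le\big|\zeta+\sqrt{\zeta^2-1}\big|^k\max_{[-1,1]}|q|,$$
where the branch is chosen with modulus at least $1$. It extends to vectors of polynomials with the Hermitian norm, by taking inner products with unit vectors.

By the theorem of Lukács, a univariate polynomial of degree $k$ that is nonnegative on $[0,1]$ lies in $T(u,1-u)_k$. We have $1-u=\frac12(1-u)^2+\frac12(1-u^2)$ and $u(1-u)=u(1-u)^2+u^2(1-u)$. So such a polynomial also lies in $Q(u,1-u^2)_{k+2}$.

After scaling $X$ and the $g_i$, we may assume that $\|g_i(X,p)\|\le1/4$ and that, for some $k_0\ge2$,
$$1-|X|^2\in M(p)_{k_0}\quad\text{for all }p\in P.\tag{2}$$
For $Q$ this is part of (A). For $T$ we argue as in Renner (2012). Scale so that all $K(p)$ lie in the open unit ball, and split $P$ into basic closed sets. Over each of them, apply Schmüdgen's theorem in the variables $(X,p)$ and then substitute $p$.

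From (2) we get the usual estimate
$$\|h\|+h\in M(p)_{2\deg h+k_0}\quad\text{for all nonzero }h\in\mathbb R[X].\tag{3}$$
Indeed, $1-X^{2\alpha}$ is a telescoping sum of squares times factors $1-X_i^2$, and $1\pm X^\alpha=\frac12(1\pm X^\alpha)^2+\frac12(1-X^{2\alpha})$.

### 3.2 Main part

The first lemma removes a denominator, at a cost that is logarithmic in its size.

**Lemma 12.** Let $\deg F\le e$ and $\|F\|\le\Lambda$, where $\Lambda\ge1$. Suppose that $\varphi$ and $\varphi F-1$ lie in $M(p)_a$, and that $\|\varphi\|\le\Gamma$ with $\Gamma\ge2$. Then for $\varepsilon\in(0,1]$,
$$F+\varepsilon\in M(p)_k,\qquad k=C\big(a+\varepsilon^{-1/2}\log\Gamma\big),$$
where $C$ depends only on $e$, $\Lambda$ and $k_0$.

*Proof.* Put $G=F/(8\Lambda)$, $\chi=\varphi/\Gamma$, $\eta=1/(8\Lambda\Gamma)$ and $\theta=\varepsilon/(16\Lambda)$. Then $\|G\|\le1/8$, $\|\chi\|\le1$, and both $\chi$ and $\chi G-\eta$ lie in $M(p)_a$. We have to represent $G+2\theta$.

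Let $j=\lceil\theta^{-1/2}\log(8/\eta)\rceil$, and let $\mathcal T_j$ be the Chebyshev polynomial of degree $j$. Define
$$\tau(u)=\mathcal T_j(1-2u)^2,\qquad \beta(u)=u+\theta+\eta\tau(u),\qquad \alpha(u)=\beta(u)-u\tau(u)+(4u)^{2j+2}.$$

We claim that $\beta\ge0$ on $\mathbb R$. This is clear for $u\ge-\theta$. Since $\mathcal T_j(1+2\theta)\ge\frac12(1+2\sqrt\theta)^j\ge\frac12\exp(j\sqrt\theta)$, we have $\tau(-\theta)\ge2/\eta$. Moreover $\tau$ is convex on $(-\infty,0]$ and $\tau(0)=1$. So $\eta\tau(u)\ge|u|/\theta\ge|u|$ for $u\le-\theta$, which proves the claim.

Also $\alpha\ge0$ on $\mathbb R$. For $u\le0$ this follows from $\beta\ge0$. For $0\le u\le1$ it follows from $\tau\le1$, and for $u\ge1$ from $\tau(u)\le(4u)^{2j}$.

Thus $\tau,\alpha,\beta$ are sums of squares. Expanding shows that
$$G+2\theta=\tau(G)(\chi G-\eta)+\chi\,\alpha(G)+(1-\chi)\beta(G)+\big(\theta-\chi(4G)^{2j+2}\big).$$
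We have $\|\chi(4G)^{2j+2}\|\le4^{-j-1}\le\theta$, because $j\ge\theta^{-1/2}$. By (3), all four terms lie in $M(p)_{C(a+j)}$. $\square$

Next we find denominators that work for the whole family. The point is to treat the radius $\delta$ as a variable.

**Lemma 13.** For every $\Lambda>0$ there are $L$ and $C$ with the following property. Let $p\in P$, $|\lambda|\le\Lambda$ and $\delta\in(0,1]$. Suppose that $f^*(p')\ge\lambda+\delta$ for all $p'\in P$ with $|p'-p|<\delta$. Then
$$\varphi\cdot(f(X,p)-\lambda)=\delta^L+\psi,$$
where $\varphi$ and $\psi$ have the form $\sum_I\sigma_Ig^I(X,p)$, with $\sigma_I\in\Sigma$ of degree and norm at most $C$.

*Proof.* Let $W$ be the set of all $(p,\lambda,\delta)\in P\times[-\Lambda,\Lambda]\times[0,1]$ such that $f^*(p')\ge\lambda+\delta$ for all $p'\in P$ with $|p'-p|<\delta$. It is semi-algebraic. It is also closed, because the condition $|p'-p|<\delta$ is open in $(p,\delta)$. So $W$ is compact, and it is a finite union of basic closed sets $\{h\ge0\}$, where $h$ denotes a tuple of polynomials in $(p,\lambda,\delta)$.

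Fix one of these sets. The polynomial $\delta$ vanishes on
$$\{(x,p,\lambda,\delta)\mid h\ge0,\ g(x,p)\ge0,\ \lambda-f(x,p)\ge0\},$$
since $\delta>0$ would give $f(x,p)\ge f^*(p)\ge\lambda+\delta$. By theorem 10(ii),
$$-\delta^{2l}=\psi+\varphi\cdot(\lambda-f)$$
for some $l$, where $\varphi,\psi$ lie in the preordering generated by $g$ and $h$ in the variables $(X,p,\lambda,\delta)$. Multiplying by even powers of $\delta$ makes $l$ the same for all the pieces.

Now substitute a point of the piece. The entries of $h$ become nonnegative constants, and all coefficients stay bounded because $W$ is compact. $\square$

For the quadratic module we must remove the products $g^I$. The next lemma is a polynomial version of the conversion in Zhao and Gan (2026, Sec. 5). Like theirs, it uses the approximation of Newman (1964).

**Lemma 14.** Let $\eta\in(0,1/2]$ and $\ell=\log(1/\eta)$. There is an $H\in\mathbb R[u,v]$ such that $H-1$ is a sum of squares, $\deg H\le C\ell$, $\|H\|\le\exp(C\ell^2)$ and
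$$H\cdot(uv+\eta)\in Q(u,v,1-u^2,1-v^2)_{C\ell}.$$

*Proof.* Choose $\theta=2^{-j}\in(\eta/2,\eta]$ and put
$$\Phi(u)=\prod_{i=0}^j(u+2^{-i})^2,\qquad b(u)=\Phi(u)+\Phi(-u),\qquad a(u)=\tfrac54u\big(\Phi(u)-\Phi(-u)\big)+\theta b(u).$$
Both $a$ and $b$ are even, with nonnegative coefficients and positive constant terms.

On $[0,1]$ we have $0\le\Phi(-u)\le\Phi(u)$. On $[\theta,1]$ we even have $\Phi(-u)\le\Phi(u)/9$, since $2^{-i}\le u\le2^{1-i}$ for some $i$. Hence $r=a(u)/b(u)$ satisfies
$$u\le r\le\tfrac54u+\theta\le2\quad\text{on }[0,1].$$
With $r'=a(v)/b(v)$, a direct expansion gives
$$\begin{aligned}2uv+2\theta={}&rr'\Big(\frac ur+\frac v{r'}-1\Big)^2+\frac{r'}{r}u(r-u)+\frac r{r'}v(r'-v)\\&+r'\Big(u-\frac r2+\frac\theta2\Big)+r\Big(v-\frac{r'}2+\frac\theta2\Big)+\frac\theta2(2-r)+\frac\theta2(2-r').\end{aligned}$$
Multiply by $H_0=a(u)b(u)a(v)b(v)$. The first term becomes the square of a polynomial. Each other term becomes a sum of squares in one of the variables, times a polynomial in the other variable that is nonnegative on $[0,1]$. By the theorem of Lukács, $H_0\cdot(uv+\theta)$ lies in the required cone. So does $H_0\cdot(uv+\eta)$.

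Take $H=H_0/H_0(0,0)$. Then $H-1$ is a nonnegative combination of even monomials. The norm bound follows from $a(1)\le2b(1)\le2\cdot4^{j+1}$, $b(0)=2^{1-j(j+1)}$ and $a(0)=\theta b(0)$. $\square$

The last lemma is the source of the converse statements.

**Lemma 15.** Fix a cube $E\subset\mathbb R^n$, a bounded set $E'\subset\mathbb R^n$, a number $c>0$ and $m$. There is a $C$ with the following property. If $h_1,\dots,h_m\ge c$ on $E$ and $F=\sum_I\sigma_Ih^I$ is a representation in $T(h)_k$, then
$$0\le\sigma_I\le C^{k+1}\max_EF\quad\text{on }E'.$$

*Proof.* On $E$ all summands are nonnegative, so $\sigma_I\le c^{-|I|}\max_EF$ there. Also $\deg\sigma_I\le k$. Apply Bernstein's inequality in one variable after the other. $\square$

*Proof of theorem 2.* (a) We may raise $\lambda$ to the infimum of $f^*$ over $|p'-p|<\delta$, so that $|\lambda|$ is bounded by a constant. Put $\delta_1=\min\{\delta,\varepsilon/2\}$ and $F=f(X,p)-\lambda+\varepsilon/2$. Lemma 13, applied to $(p,\lambda-\varepsilon/2,\delta_1)$, gives
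$$\varphi F=\delta_1^L+\psi.$$

If $M=T$, apply lemma 12 to $\delta_1^{-L}\varphi$, with $a=C$, $\Gamma=C\delta_1^{-L}$ and accuracy $\varepsilon/2$. This gives the claim.

Now let $M=Q$. Take $0<\eta\le1/(2m)$ and $\ell=\log(1/\eta)$. Call $H\in\mathbb R[X]$ *admissible* if $H-1\in\Sigma$, $\deg H\le C\ell$ and $\|H\|\le\exp(C\ell^2)$. A product of boundedly many admissible polynomials is admissible, with a larger $C$. We show by induction on $|I|$ that
$$H_I\cdot(g^I+|I|\eta)\in Q(p)_{C\ell}$$
for some admissible $H_I$.

For $|I|\le1$ take $H_I=1$. For the step from $I\neq\emptyset$ to $I'=I\cup\{i\}$, substitute $u=g^I+|I|\eta$ and $v=g_i$ in lemma 14. Both have norm at most $1$. So $H(u,v)$ is admissible, and $1-u^2$, $1-v^2$ and $1-v$ lie in $Q(p)_C$ by (3). Since $H_Iu\in Q(p)_{C\ell}$, we obtain $H_IH(u,v)(uv+\eta)\in Q(p)_{C\ell}$. The identity
$$uv+\eta+|I|\eta(1-v)=g^{I'}+|I'|\eta$$
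completes the step, with $H_{I'}=H_IH(u,v)$.

Let $H$ now be the product of all $H_I$. The multipliers in $\varphi$ and $\psi$ have bounded degree and norm. Hence (3) gives a constant $C_1$, independent of $\eta$, such that $H\cdot(\varphi+C_1\eta)$ and $H\cdot(\psi+C_1\eta)$ lie in $Q(p)_{C\ell}$.

Choose $\eta=c\delta_1^L$ so small that $C_1\eta(1+\|F\|)\le\delta_1^L/2$, and put $\tilde\varphi=H\cdot(\varphi+C_1\eta)$. Then
$$\tilde\varphi F-\frac{\delta_1^L}2=H\cdot(\psi+C_1\eta)+H\cdot\Big(\frac{\delta_1^L}2-C_1\eta+C_1\eta F\Big)+(H-1)\frac{\delta_1^L}2 .$$
All three terms lie in $Q(p)_{C\ell}$. Lemma 12 applies to $2\delta_1^{-L}\tilde\varphi$, with $a=C\ell$ and $\Gamma=\exp(C\ell^2)$. Since $\ell\le C\log(2/(\varepsilon\delta))$, the claim follows.

(b) It suffices to treat $T$. By (S) and compactness of $P$, there are $c>0$ and finitely many cubes such that, for each $p$, all $g_i(X,p)$ are at least $c$ on one of these cubes.

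Let $f(X,p)-\lambda=\sum_I\sigma_Ig^I(X,p)$ be a representation in $T(p)_k$. We may assume $\lambda\ge\min_Pf^*$, since otherwise $\lambda\le f^*(p')$ already. By lemma 15, $0\le\sigma_I\le C^{k+1}$ on the unit ball.

Let $x'$ be a minimizer for the parameter $p'$. Then $g^I(x',p)\ge-C|p-p'|$ and $f(x',p)\le f^*(p')+C|p-p'|$. Evaluating the representation at $x'$ gives $\lambda\le f^*(p')+C^{k+1}|p-p'|$. $\square$

### 3.3 Sharpness

*Proof of proposition 4.* The statements about (A), (S) and $f^*$ are immediate. We have $\rho(p,\varepsilon/2)=p$, so the upper bound is corollary 3.

For the lower bound, take a representation of $X_3+\varepsilon$ of degree $k$. On the cube $[\varepsilon,1/2]^3$ we have $g_1,g_2\ge\varepsilon$, $g_3\ge\varepsilon^3$ and $g_4\ge1/4$. So the multipliers of $1,g_1,g_2,g_3,g_4$ and $g_3g_4$ are at most $4\varepsilon^{-3}$ there. Write such a multiplier as $\sum_lq_l^2$. Bernstein's inequality in each variable gives
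$$\sum_l|q_l(\zeta)|^2\le C\varepsilon^{-3}\exp(Ck\sqrt\varepsilon)\quad\text{for }\zeta\in\mathbb C^3\text{ with all }|\zeta_i|\le2\varepsilon.\tag{4}$$

Let $M=T$ and evaluate the representation at $(0,0,-2\varepsilon)$. There $g_1=g_2=0$ and $g_3=-32p\varepsilon^5$. So (4) yields $\varepsilon\le Cp\varepsilon^2\exp(Ck\sqrt\varepsilon)$, which is the claim.

Let $M=Q$. Put $t=16p\varepsilon^4$ and $R=\varepsilon/\sqrt t=1/(4\varepsilon\sqrt p)$. Substitute $X=(\sqrt t\,w_1,\sqrt t\,w_2,-2\varepsilon)$ and divide by $\varepsilon$. We obtain
$$-1=\sum_{i=0}^4h_i\sum_lq_{il}^2,\qquad h=\big(1,\ w_1,\ w_2,\ -w_1w_2-1,\ 1-\kappa|w|^2\big),\tag{5}$$
with $0<\kappa\le R^{-2}$. By (4), on the complex polydisc of radius $R$,
$$\sum_l|q_{il}|^2\le\Gamma:=C\varepsilon^{-4}\exp(Ck\sqrt\varepsilon).$$

The polynomials $h_1,h_2,h_3$ are a variant of the example of Jacobi and Prestel (2001). We show that (5) forces $\log\Gamma\ge c\log^2R$. Zhao and Gan (2026) prove an estimate of the same type.

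Let $j=\lfloor(\log R)/200\rfloor$, which is large if $\varepsilon_0$ is small. Define a linear functional by
$$\mathcal L(w^\gamma)=\pm10^{\gamma_1^2+\gamma_2^2}\quad\text{for }\gamma_1+\gamma_2\le2j+2,$$
with the minus sign exactly when $\gamma_1$ and $\gamma_2$ are both odd. On all other monomials $\mathcal L$ is zero.

Let $q=\sum q_\alpha w^\alpha$ have degree at most $j$, and let $w^\mu$ have degree at most $2$. Put $S_\mu=\sum_\alpha q_\alpha^2\,10^{|2\alpha+\mu|^2}$, where $|\cdot|$ is the Euclidean norm. We have
$$|\alpha+\beta+\mu|^2=\tfrac12|2\alpha+\mu|^2+\tfrac12|2\beta+\mu|^2-|\alpha-\beta|^2,\qquad\sum_{0\ne\gamma\in\mathbb Z^2}10^{-|\gamma|^2}<\tfrac12 .$$
So the diagonal terms dominate, and
$$\tfrac12S_\mu\le\pm\mathcal L(w^\mu q^2)\le\tfrac32S_\mu,$$
with the minus sign only for $\mu=(1,1)$. Furthermore $S_{(1,1)}\ge100S_0$, while $S_{(2,0)}$ and $S_{(0,2)}$ are at most $10^{8j+4}S_0$. Since $6\kappa\,10^{8j+4}\le1$, it follows that $\mathcal L(h_iq^2)\ge0$ for all $i$.

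Let $q'_{il}$ be the part of $q_{il}$ of degree at most $j$. By Cauchy's estimate, the vector of the coefficients of $w^\alpha$ in $(q_{il})_l$ has length at most $\sqrt\Gamma R^{-\alpha_1-\alpha_2}$. Summing the geometric series gives
$$\Big\|\sum_l\big(q_{il}^2-(q'_{il})^2\big)\Big\|\le C\,\Gamma\,(2/R)^j.$$
Apply $\mathcal L$ to (5). The truncated terms contribute a nonnegative amount, and $\mathcal L(1)=1$. Therefore
$$1\le C\,10^{(2j+2)^2}\,\Gamma\,(2/R)^j\le C\,\Gamma R^{-j/2}.$$
Hence $\log\Gamma\ge c\log^2R$. As $\log(1/\varepsilon)\le\log(4R)$, we get $k\sqrt\varepsilon\ge c\log^2R$ for small $\varepsilon_0$. Finally $\log R\ge\frac12\log(1/(p\varepsilon))$ for $\varepsilon\le1/16$. $\square$

### 3.4 Additional constraints

*Proof of theorem 8.* Apply theorem 11 to the family $K(p)$. Replace $B'$ by the closure of the set of those $b$ for which $B_b$ equals some $K(p)$, and restrict $B$ accordingly. Then every $B_b$ is a Hausdorff limit of sets $K(p)$, and so lies in the unit ball. Adding constraints only enlarges the cones. Hence it suffices to find uniform descriptions of the sets $B_b$.

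(a) Write $B$ as a union of basic closed sets $\{h_{l,i}\ge0\text{ for all }i\}$, $l=1,\dots,r$. Take as constraints the polynomials
$$\pm\prod_{l=1}^r(U-l),\qquad h_{l,i}(X,b)\prod_{l'\ne l}(U-l')^2,\qquad 1+r^2-|X|^2-U^2 .$$
They depend polynomially on $b$, and their solution set projects onto $B_b$. The minimum of $F\in\mathbb R[X]$ over this set is continuous in $b$ and in the coefficients of $F$. So (1) applies with $\Delta=0$.

(b) For a tuple $h$ put $v_h(x)=\max\{0,\max_i(-h_i(x))\}$. We claim the following for every compact semi-algebraic set $B''\subseteq B'$. There are tuples $h^b$, $b\in B''$, of bounded length, degree and norm, which are nonnegative on $B_b$ and satisfy
$$v_{h^b}(x)\ge c\operatorname{dist}(x,B_b)^L\quad\text{for }|x|\le1,\tag{6}$$
with $c>0$ and $L\ge1$ independent of $b$.

We use induction on $\dim B''$. Choose semi-algebraically, for each $b$, a tuple $h(b)$ of $m'$ polynomials of degree at most $D$ and norm at most $1$ that defines $B_b$. This choice is continuous outside a closed semi-algebraic set $Y\subset B''$ of smaller dimension. Put $y(b)=\min\{1,\operatorname{dist}(b,Y)\}$, with $y=1$ if $Y$ is empty.

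The functions $y(b)v_{h(b)}(x)$ and $y(b)\operatorname{dist}(x,B_b)$ are continuous and semi-algebraic, and they have the same zeros. By Łojasiewicz's inequality,
$$v_{h(b)}(x)\ge c\big(y(b)\operatorname{dist}(x,B_b)\big)^{L_1}.\tag{7}$$
If $Y$ is empty, we are done.

Otherwise let $b'$ be a point of $Y$ nearest to $b$. By induction it has a tuple $h^{b'}$ satisfying (6), with an exponent $L_2\geq 1$. Again by Łojasiewicz's inequality, the Hausdorff distance between $B_b$ and $B_{b'}$ is at most $Cy(b)^a$ for some $a>0$. So the polynomials $h^{b'}_i+C_1y(b)^a$ are nonnegative on $B_b$ for a suitable constant $C_1$. Let $h^b$ consist of these polynomials together with $h(b)$.

Fix $x$, write $z=\operatorname{dist}(x,B_b)$, and let $c_1>0$ be a small constant. If $y(b)^a\le c_1z^{L_2}$, then $\operatorname{dist}(x,B_{b'})\ge z/2$, and the shifted polynomials give $v_{h^b}(x)\ge cz^{L_2}$. If $y(b)^a>c_1z^{L_2}$, then (7) gives $v_{h^b}(x)\ge cz^{L_1(1+L_2/a)}$. This proves the claim.

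Take $B''=B'$ and add the constraint $1-|X|^2$ to each $h^b$. Consider the family whose parameters are the coefficients of $F$ and of a tuple $h$, subject to the above bounds and to feasibility in the unit ball. It satisfies (A).

Suppose that $F\ge\varepsilon$ on $B_b$. By (6), changing the parameter $(F,h^b)$ by less than $\delta=c\varepsilon^L$ leaves the optimal value at least $\varepsilon/2$. Theorem 2(a), with $\lambda=\varepsilon/2$ and accuracy $\varepsilon/2$, gives the uniform bound.

(c) Suppose that there are weakly uniform descriptions $h^p$ of bounded length and degree. We may take $M=T$, and we may assume that all $h^p$ have the same length and have entries of norm $1$.

Let $K_\infty=\lim K(p_j)$. After passing to a subsequence, $p_j$ converges and $h^{p_j}\to h$. Clearly $h\ge0$ on $K_\infty$. By (S), the sets $K(p_j)$ contain a common cube for large $j$. The entries of $h$ are nonzero and nonnegative on this cube. So on a smaller cube all entries of $h^{p_j}$ are at least some $c>0$ for large $j$.

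Suppose that $h(x_0)\ge0$ and $\operatorname{dist}(x_0,K_\infty)=r>0$. Then $F=|X-x_0|^2-r^2/2$ is at least $r^2/4$ on $K(p_j)$ for large $j$. So it lies in $T(h^{p_j})_k$ for a fixed $k$. By lemma 15, the multipliers are bounded at $x_0$. Letting $j\to\infty$ gives $F(x_0)\ge0$, a contradiction.

Hence $K_\infty=\{h\ge0\}$, and the hypothesis of (b) holds. $\square$

## 4 Conclusion

We have bounded the degree of the relaxations of Schmüdgen and Putinar over a compact parametric family. The bounds are optimal in the worst case, jointly in the accuracy and in the distance to a drop of the optimal value. For strictly feasible families, uniform convergence is equivalent to continuity of the value function, and the uniform error tends to its largest jump. Uniform convergence can always be restored with one auxiliary variable, and example 9 shows that this variable cannot always be avoided.

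Three questions remain open here. Our constants come from the Positivstellensatz and are not explicit. Without strict feasibility we have sufficient conditions for uniform convergence, but no criterion. For Putinar's relaxation, corollary 3 places the degree of a given strictly feasible family between $\log(1/\rho)$ and $\log^2(1/\rho)$, but does not determine it.
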